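# The Lifelong Price of Transitive State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transitive state abstractions suit lifelong reinforcement learning because they can be intersected: each new task splits some abstract states, and nothing is rebuilt. We ask how much compression this costs. Suppose one unknown abstraction with $k$ states preserves $Q^*$ to within $\varepsilon$ in every task, and the agent chooses, task by task, a transitive predicate that preserves $Q^*$ to within $c\varepsilon$. If the predicate depends only on the current task, the agent can be sure to compress exactly when $c\ge 2k-2$. If it may also depend on earlier tasks, the optimal expected number of abstract states is $k\,e^{\Theta(k/c^2)}$ for $2\le c\le k-3$, and a simple efficient rule attains it. Staying within a constant factor of $k$ states therefore costs a factor $\Theta(\sqrt k)$ in accuracy. For a lifetime of $T$ sampled tasks, with $k\le T\le e^{\sqrt k}$ and $c$ a large constant, the optimal size is $k^{\Theta(\log T)}$. The lower bounds hold with unlimited computation.

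## 1. Introduction

State abstraction lets a Reinforcement Learning (RL) agent treat similar states as one. Grouping states with nearly equal optimal action values preserves near-optimal behavior (Li et al., 2006; Abel et al., 2016). Near equality is not transitive, however, and minimizing approximate abstractions is NP-hard (Even-Dar & Mansour, 2003).

Abel et al. (2018) therefore proposed *transitive* state abstractions for lifelong RL. Their main example sorts action values into buckets. They prove that in a single task it has at most $2^{|\mathcal A|}$ times as many states as the best approximate abstraction. In a single task this loss can be avoided with enough computation, since the best abstraction is itself an equivalence relation.

A lifelong agent must choose each predicate before it sees later tasks. Over $T$ tasks the bucket bound becomes $2^{|\mathcal A|T}$. Can better predicates keep the abstraction small for a whole lifetime? To our knowledge this has not been studied. We answer it for two kinds of agent:

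1. **Memoryless schemes**, whose predicate depends only on the current task. These include every transitive type considered by Abel et al. (2018) that approximates $Q^*$.
2. **General schemes**, whose predicate may depend on all tasks so far.

Section 3.1 finds the exact accuracy at which memoryless schemes begin to compress. Below it, transitive PAC abstractions fail as well, whatever predicate they use.

Section 3.2 contains the main result. The best general scheme exceeds the optimal size $k$ by a factor $e^{\Theta(k/c^2)}$. The upper bound does not depend on the number of tasks, ground states, or actions.

Section 3.3 shows that this cost accumulates slowly on sampled tasks. It is quasi-polynomial in $k$ and $T$, and it cannot be made polynomial.

## 2. Background

A task $M$ is a Markov Decision Process with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, discount $\gamma\in[0,1)$, and optimal action values $Q^*_M$. In lifelong RL, tasks $M_1,M_2,\dots$ on the same states and actions are drawn independently from an unknown distribution $D$. Like Abel et al. (2018), we separate abstraction from estimation: the agent is given each task when it arrives.

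Fix $\varepsilon>0$, and measure values in units of $\varepsilon$:

$$f_{M,a}(s)=Q^*_M(s,a)/\varepsilon,\qquad \Delta_M(s,s')=\max_a|f_{M,a}(s)-f_{M,a}(s')|.$$

Throughout, $k\ge2$ and $c\ge1$. Our lower bounds need rewards only in $[0,(c+1)\varepsilon]$.

### 2.1. State Abstraction

An abstraction $\phi$ is a partition of $\mathcal S$ into $|\phi|$ clusters. It is *$c$-accurate* for $M$ if $\Delta_M\le c$ within each cluster. Buckets of width $d$ are $c$-accurate for $c=d/\varepsilon$.

**Definition 1** (Compressible Distribution): *$D$ is $k$-compressible if some abstraction with at most $k$ clusters is $1$-accurate for almost every $M\sim D$. We fix one and call its clusters the hidden clusters.*

**Definition 2** (Transitive Scheme): *A scheme with slack $c$ sees $M_1,\dots,M_t$ and a random seed, and outputs an equivalence relation $p_t$ that is $c$-accurate for $M_t$. Its abstraction $\phi_t$ consists of the classes of $p_1\wedge\dots\wedge p_t$. The scheme is memoryless if $p_t$ depends only on $M_t$, $t$, and the seed.*

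A scheme may know $k$, but it does not know $D$. Since $\mathcal S$ is finite, $\phi_t$ reaches a limit $\phi_\infty$.

One may always take $p_t=\phi_t$, so schemes are exactly the procedures that stay accurate by splitting clusters and never merging them. Splitting is a classical way to build representations (Chapman & Kaelbling, 1991; McCallum, 1996), and Walsh et al. (2006) combine the abstractions of source tasks for transfer. Splitting also keeps every previously learned value table and policy exactly representable.

**Definition 3** (Price of Transitivity): *For a fixed action space and a lifetime $T\le\infty$,*

$$\mathrm{Price}_T(k,c)=\sup_{\mathcal S}\ \inf_{\text{scheme}}\ \sup_{k\text{-compressible }D}\ \frac{\mathbb E|\phi_T|}{k}.$$

An agent that may recluster from scratch pays no such price. Greedy clustering (Gonzalez, 1985) gives it at most $k$ states with slack $2$.

The closest earlier results come from geometry and graph algorithms. Vander Woude et al. (2023) prove that if no color in a coloring of $[0,1]^n$ meets two opposite faces, then for each $r\le 1/2$ some $\ell_\infty$ ball of radius $r$ meets at least $(1+2r/3)^n$ colors. This limits any rounding rule fixed in advance. Our Lemma A.1 is a counterpart in which the coloring adapts as the ball is revealed, and it applies to most balls.

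Decremental low-diameter decompositions (Chechik & Zhang, 2020; Forster et al., 2021) also split clusters as distances grow. Their guarantees depend on the logarithm of the number of points, while ours depend on $k$. In online unit clustering (Dumitrescu & Tóth, 2017) the points arrive online, while here the coordinates do. Wu et al. (2023) show that independent sampling yields quasi-polynomial sequential covers of a known function class. Theorem 3.3 is similar in spirit, but our agent does not know the class.

Table 1 summarizes our results.

| Scheme | Lifetime | Slack | Optimal worst-case expected size |
|---|---|---|---|
| Memoryless | $\infty$ | $c<2k-2$ | $\Omega(\lvert\mathcal S\rvert/c^3)$ |
| Memoryless | $\infty$ | $c\ge 2k-2$ | $k$ |
| General | $\infty$ | $c<2$ | $\Omega(\sqrt{\lvert\mathcal S\rvert})$ |
| General | $\infty$ | $2\le c\le k-3$ | $k\,e^{\Theta(k/c^2)}$ |
| General | $k\le T\le e^{\sqrt k}$ | fixed $c\ge64\lvert\mathcal A\rvert$ | $k^{\Theta(\log T)}$ |

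Table 1: The number of abstract states needed when $k$ suffice in hindsight.

## 3. Theory

We begin with memoryless schemes, then add memory, and finally limit the lifetime. Proofs are in the Appendix.

### 3.1. Memoryless Schemes

Memoryless schemes have a sharp threshold.

**Theorem 3.1** (Memoryless Threshold). *If $c\ge2k-2$, some memoryless scheme has $|\phi_\infty|\le k$ on every $k$-compressible distribution. If $c<2k-2$, there are arbitrarily large $\mathcal S$ on which every memoryless scheme has, for some $k$-compressible distribution,*

$$\mathbb E|\phi_\infty|\ge\frac{2|\mathcal S|}{(c+2)^3}.$$

The lower bound covers randomly shifted buckets, and even an optimal clustering of each task. Such a rule may cut one hidden cluster differently in different tasks, and the cuts accumulate.

PAC abstractions (Abel et al., 2018) require the predicate to hold only on most tasks. This does not remove the problem.

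**Corollary 3.1.1** (Transitive PAC Abstractions). *Let $c<2k-2$ and $\delta\le 1/(4c+4)$. On the same state spaces, let $M\mapsto p_M$ assign a $c$-accurate equivalence relation to each task. For some $k$-compressible $D$, every abstraction that groups only pairs with $\Pr_{M\sim D}\{p_M(s,s')\}\ge1-\delta$ has at least $|\mathcal S|/(2(c+2)^3)$ clusters.*

### 3.2. General Schemes

With memory, the agent can leave a cluster alone until it becomes inaccurate. The *midrange scheme* handles each action $a$ of the new task in turn. Put $f=f_{M_t,a}$. While some cluster $B$ has $\max_Bf-\min_Bf>c$:

1. If two consecutive values of $f$ on $B$ differ by more than $1$, split $B$ at that gap.
2. Otherwise, draw $\theta$ uniformly from the interval of length $(c-2)/2$ centered at $(\max_Bf+\min_Bf)/2$. Split $B$ into $\{f\le\theta\}$ and $\{f>\theta\}$.

This scheme runs in polynomial time and does not use $k$. It is optimal up to the constant in the exponent.

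**Theorem 3.2** (Lifelong Price).

*(i) For $c\ge2$, the midrange scheme has $\mathbb E|\phi_\infty|\le k\,e^{40k/c^2}$ on every fixed sequence of tasks with a common $1$-accurate abstraction of size at most $k$.*

*(ii) For $2\le c\le k-3$,*

$$e^{k/(60c^2)}\ \le\ \mathrm{Price}_\infty(k,c)\ \le\ e^{40k/c^2}.$$

*(iii) For $c<2$, every scheme can be forced to use $\Omega(\sqrt{|\mathcal S|})$ clusters in expectation, even when $k=2$.*

The two factors of $c$ have different sources. A random cut divides a given hidden cluster with probability $O(1/c)$. It also removes $\Omega(c)$ hidden clusters from each side, so no state undergoes more than $O(k/c)$ random cuts.

It follows that the price is bounded exactly when $c=\Omega(\sqrt k)$, and polynomial in $k$ exactly when $c=\Omega(\sqrt{k/\log k})$. The value loss bound of Abel et al. (2018) is linear in $d=c\varepsilon$, so it grows by the same factor.

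### 3.3. Finite Lifetimes

The lower bound above uses very rare tasks. In a shorter lifetime, the agent can exploit the fact that states which have stayed close for a long time are unlikely to separate on the next task.

**Theorem 3.3** (Finite Lifetime Upper Bound). *For $c>8$ there is a polynomial-time scheme such that, for every $k$-compressible $D$ and every $T\ge2$:*

*(i) If $c\ge64|\mathcal A|$, then $\mathbb E|\phi_T|\le k\exp\big(O(|\mathcal A|\ln k\ln T/c)\big)$, with an absolute constant.*

*(ii) For each $\delta\in(0,1)$, we have $|\phi_T|\le k^{O(\log T)}\delta^{-O(1)}$ with probability at least $1-\delta$. The constants depend only on $c$ and $|\mathcal A|$.*

The product of the two logarithms is necessary.

**Theorem 3.4** (Finite Lifetime Lower Bound). *Fix $c$. For all sufficiently large $k$ and all $k\le T\le e^{\sqrt k}$,*

$$\mathrm{Price}_T(k,c)\ge\exp\left(\Omega\left(\frac{\ln k\,\ln T}{c\ln^2(c+2)}\right)\right).$$

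*Moreover, on some state space, every scheme has a $k$-compressible distribution on which $|\phi_T|\ge k^{\Omega(\log T/\log\log T)}$ with probability $1-o(1)$ as $k\to\infty$.*

For fixed $c\ge64|\mathcal A|$, the price in this range is therefore $k^{\Theta(\log T)}$. It is superpolynomial after only $k$ tasks.

## 4. An Example

The following domain underlies the lower bounds for general schemes. Take $c=2$. A state is a setting of $n$ dials, each with positions $0,1,2,3$. Each dial has a secret *window* of two adjacent positions. In task $i$, the action values follow dial $i$ if all earlier dials are in their windows, and are constant otherwise.

In hindsight, $2n+1$ clusters suffice. One holds the states with every dial in its window. The others record which dial is the first outside its window, and whether it lies in $\{0,1\}$ or $\{2,3\}$.

Now let the tasks arrive in order. Task $i$ forces the agent to separate positions $0$ and $3$ of dial $i$. The window of that dial becomes visible only in task $i+1$. The midrange scheme cuts between $1$ and $2$, so if every window is $\{1,2\}$, it breaks one hidden cluster into $2^n$ pieces. With $n=30$ it uses over a billion clusters where $61$ suffice. Lemma A.1 shows that random windows force exponential growth on every scheme.

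## 5. Conclusion

We measured what transitivity costs over a lifetime. To keep $O(k)$ abstract states, an agent needs constant slack if it may merge clusters, slack $\Theta(\sqrt k)$ if it may only split them, and slack $2k-2$ if its predicate ignores earlier tasks.

Some gaps remain. We have not found the exact constant in the exponent of Theorem 3.2, or the finite-lifetime price for $2\le c\le8$. Our high-probability bounds for finite lifetimes differ by a factor $\log\log T$ in the exponent. It would also be useful to know how many merges suffice to remove the price.

---

# Appendix

**Tasks for the lower bounds.** Put $q=\lfloor c\rfloor+2$ and $V=\{0,\dots,q-1\}$, so that $c<q-1\le c+1$. Let $b=\gamma(q-1)/(1-\gamma)$. For $f:\mathcal S\to V$, define

$$Q(s,a_1)=\varepsilon(b+f(s)),\qquad Q(s,a)=\varepsilon(b+q-1-f(s))\quad(a\ne a_1).$$

Let $M[f]$ be the task in which every action is a self-loop with reward $Q(s,a)-\gamma\max_{a'}Q(s,a')$. These rewards lie in $[0,(q-1)\varepsilon]$, and $Q$ solves the Bellman equation. Hence $\Delta_{M[f]}(s,s')=|f(s)-f(s')|$.

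The lower bounds use accuracy in only one way: a state with $f=0$ cannot share a cluster with a state with $f=q-1$. A policy that acts alike in two such states loses more than $c\varepsilon/(2(1-\gamma))$ in one of them. So the lower bounds also apply to predicates that merely keep representable some policy with at most this loss in every state.

In each lower bound we draw $D$ at random. Averaging then gives a fixed hard $D$ for each scheme.

....

**Theorem 3.1** (Memoryless Threshold).

*Proof.* Suppose $c\ge2k-2$. Given $M$, join two states when $\Delta_M\le1$. Each hidden cluster is a clique of this graph. If every connected component has graph diameter at most $2k-2$, output the components. They are $c$-accurate.

Otherwise, breadth-first search from some state has at least $2k$ nonempty layers $L_0,L_1,\dots$. A clique meets at most two layers, and these are consecutive. Since at most $k$ hidden clusters cover all the layers, they are exactly $L_0\cup L_1,\dots,L_{2k-2}\cup L_{2k-1}$. Output these sets. Neither case splits a hidden cluster, so $|\phi_\infty|\le k$.

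Now suppose $c<2k-2$, so that $q\le2k-1$. Let $|\mathcal S|=qn$, and call $f:\mathcal S\to V$ *balanced* if it takes each value $n$ times. Draw $u$ uniformly from $\{0,\dots,q-2\}$. Partition $V$ into groups of at most two consecutive values, one of which is $\{u,u+1\}$. This needs at most $\lfloor q/2\rfloor+1\le k$ groups.

Draw a uniform balanced function, and let the hidden clusters be its preimages of the groups. Let $D$ be uniform on the tasks $M[f]$ with $f$ balanced and having these same preimages. Then $D$ is $k$-compressible. Write $H$ for the preimage of $\{u,u+1\}$.

Let $M_t=M[f]$. For a partition $p$, let $\tau_v(p)$ be the total variation distance between the class of a uniform state of $f^{-1}(v)$ and the class of a uniform state of $f^{-1}(v+1)$. No class of $p_t$ meets both $f^{-1}(0)$ and $f^{-1}(q-1)$, so $\sum_v\tau_v(p_t)\ge1$.

Given $u$, the function $f$ is uniform among all balanced functions. Since the scheme is memoryless, $(f,p_t)$ is independent of $u$. Thus

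$$\mathbb E\,\tau_u(p_t)\ge\frac1{q-1}.\tag{1}$$

Next let $\psi$ be any partition that is independent of $f$ given $u$ and $D$. For $B\in\psi$, put $X_B=|B\cap f^{-1}(u)|-|B\cap f^{-1}(u+1)|$. Given $u$, $D$, and $\psi$, the function $f$ bisects $H$ uniformly. So $X_B$ is a sum of $|B\cap H|$ negatively correlated mean-zero signs, and its second moment is at most $|B\cap H|$. Since $|H|=2n$, Cauchy–Schwarz gives

$$\mathbb E\,\tau_u(\psi)=\frac1{2n}\mathbb E\sum_{B\in\psi}|X_B|\le\sqrt{\frac{\mathbb E|\psi|}{2n}}.\tag{2}$$

If $\phi_t=\phi_{t-1}$, then $p_t$ coarsens $\phi_{t-1}$, so $\tau_u(p_t)\le\tau_u(\phi_{t-1})$. Taking $\psi=\phi_{t-1}$ yields

$$\frac1{q-1}\le\Pr\{\phi_t\ne\phi_{t-1}\}+\sqrt{\frac{\mathbb E|\phi_\infty|}{2n}}.$$

The abstraction changes fewer than $|\mathcal S|$ times, so the probability tends to zero with $t$. Hence $\mathbb E|\phi_\infty|\ge2n/(q-1)^2\ge2|\mathcal S|/(c+2)^3$. □

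....

**Corollary 3.1.1** (Transitive PAC Abstractions).

*Proof.* Use the same random $D$. Let $\psi$ be a smallest abstraction with the stated property for $D$, and fix a representative of each of its clusters.

Given $M\sim D$, move every state into the $p_M$-class of its representative. The result coarsens $\psi$. In expectation at most $2n\delta$ states of $H$ move, and each changes $\tau_u$ by at most $1/n$. By (1) and (2),

$$\frac1{q-1}\le2\delta+\sqrt{\frac{\mathbb E|\psi|}{2n}}.$$

Since $2\delta\le1/(2(q-1))$, we obtain $\mathbb E|\psi|\ge n/(2(q-1)^2)\ge|\mathcal S|/(2(c+2)^3)$. □

....

The remaining lower bounds use two lemmas. Draw $u$ uniformly from $\{0,\dots,q-2\}^n$, and put

$$W_i=\{x\in V^n:\ x_{i'}\in\{u_{i'},u_{i'}+1\}\text{ for all }i'\le i\},\qquad W_0=V^n.$$

**Lemma A.1** (Windows). *Let $\psi_1,\dots,\psi_n$ be partitions of $V^n$, each refining the previous one. Suppose $\psi_i$ is a function of $u_1,\dots,u_{i-1}$, and no cluster of $\psi_i$ contains points $x,x'\in W_{i-1}$ with $x_i=0$ and $x_i'=q-1$. If $N$ clusters of $\psi_n$ meet $W_n$, then*

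$$\mathbb E[1/N]\le\left(1-\frac1{4(q-1)}\right)^n.$$

*Proof.* First consider nonempty finite sets $C_0,\dots,C_{q-1}$ with $C_0\cap C_{q-1}=\emptyset$. Put

$$y_v=\frac1{|C_v|},\qquad z_v=\frac1{|C_v\cup C_{v+1}|},\qquad y^*=\max_vy_v,\qquad \Gamma=\sum_{v=0}^{q-2}(y_v+y_{v+1}-2z_v).$$

We claim that $\Gamma\ge y^*/2$. The number $\Gamma$ is the total variation of the sequence $y_0,z_0,y_1,z_1,\dots,y_{q-1}$. This proves the claim if some $z_v\le y^*/2$.

Otherwise every term of the sequence exceeds $y^*/2$. We have $y_v-z_v=y_vz_v|C_{v+1}\setminus C_v|$, and symmetrically for $y_{v+1}-z_v$. Therefore

$$\Gamma\ge\frac{(y^*)^2}4\sum_v|C_v\triangle C_{v+1}|\ge\frac{(y^*)^2}4\big(|C_0|+|C_{q-1}|\big)\ge\frac{y^*}2.$$

Now let $w_i$ be $u_i$ plus an independent fair bit. Let $N_i$ count the clusters of $\psi_i$ that meet $\{x\in W_i:x_{>i}=w_{>i}\}$, and let $N_0=1$. Then $N_n=N$.

Condition on $u_{<i}$ and $w_{>i}$. This fixes $\psi_i$ and leaves the law of $(u_i,w_i)$ unchanged. Let $C_v$ be the set of clusters of $\psi_i$ that meet $\{x\in W_{i-1}:x_i=v,\ x_{>i}=w_{>i}\}$. These sets satisfy the hypothesis of the claim. Also $1/N_i=z_{u_i}$, and $1/N_{i-1}\ge y_{w_i}$ by refinement. Under this conditioning,

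$$\mathbb E\frac1{N_i}=\mathbb E\,y_{w_i}-\frac{\Gamma}{2(q-1)}\le\left(1-\frac1{4(q-1)}\right)\mathbb E\,y_{w_i}\le\left(1-\frac1{4(q-1)}\right)\mathbb E\frac1{N_{i-1}}.$$

Remove the conditioning and iterate. □

**Lemma A.2** (Orderly Draws). *Let $0<\sigma\le1$ and $\eta=\sigma^2/(1+\sigma^2)$. Take $J$ blocks of $L$ indices. Draw indices independently, giving each index of block $j$ probability proportional to $\eta^j$. Call the sequence orderly if all indices of each block appear before any index of a later block.*

*The sequence is orderly with probability at least $e^{-2LJ\sigma}$. Given that it is orderly, the expected time until every index has appeared is at most $L^2J\eta^{-J}$.*

*Proof.* Suppose the sequence is orderly so far, and $i$ indices of the current block are unseen. The next new index is one of them with probability at least $i/(i+L\sigma^2)$, because $\eta/(1-\eta)=\sigma^2$. Using $\ln(1+x)\le\sqrt x$,

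$$\prod_{i=1}^L\frac i{i+L\sigma^2}\ge\exp\Big(-\sigma\sqrt L\sum_{i=1}^Li^{-1/2}\Big)\ge e^{-2L\sigma}.$$

Multiply over the blocks. For the second claim, each index has probability at least $\eta^J/L$. The wait for the next new index is independent of which index it is, and has mean at most $L\eta^{-J}$. There are $LJ$ such waits. □

**The dial tasks.** Let $n=LJ$ and $\mathcal S=V^n\times\{1,\dots,h\}$. Divide the $n$ coordinates into $J$ consecutive blocks of length $L$. For $i$ in block $j$, task $i$ is $M[f_i]$, where

$$f_i(x,\ell)=\begin{cases}x_i&\text{if }x\in W_{(j-1)L},\\0&\text{otherwise.}\end{cases}$$

The hidden clusters are of two kinds. Each set $W_n\times\{\ell\}$ is a cluster, and $f_i\in\{u_i,u_i+1\}$ on it. For each $j$, the states with $x\in W_{(j-1)L}\setminus W_{jL}$ are grouped by the values $\lfloor x_i/2\rfloor$ for $i$ in block $j$.

On a group of the second kind, $f_i\in\{u_i,u_i+1\}$ for earlier blocks, $f_i$ varies by at most $1$ for block $j$, and $f_i=0$ for later blocks. So this abstraction is $1$-accurate for all the tasks. It has at most $h+J\lceil q/2\rceil^L$ clusters.

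Fix a scheme, its seed, and an orderly index sequence, leaving $u$ random. Let $t_j$ be the first time at which all of block $j$ has appeared. The tasks up to time $t_j$ depend only on $u_1,\dots,u_{(j-1)L}$. For $i$ in block $j$, let $\psi_i$ be the restriction of $\phi_{t_j}$ to $V^n\times\{\ell\}$. These partitions satisfy the hypotheses of Lemma A.1.

Let $N_\ell$ count the clusters of $\phi_{t_J}$ that meet $W_n\times\{\ell\}$, and put $G=e^{LJ/(4(q-1))}$. Jensen's and Markov's inequalities give

$$\mathbb E N_\ell\ge G,\qquad\Pr\{N_\ell\le\sqrt G\}\le1/\sqrt G.\tag{3}$$

....

**Theorem 3.2** (Lifelong Price).

*Proof of (i).* Let $\nu(B)$ be the number of hidden clusters that meet $B$. Put $r=\lfloor(c+6)/8\rfloor$. Then $r\ge\max\{1,(c-2)/8\}\ge c/10$.

We first show that both parts of a split of type 2 have $\nu\le\nu(B)-r$. The threshold satisfies $\max_Bf-\theta>(c+2)/4$. Set $v_0=\max_Bf$, and let $v_{i+1}$ be the largest value of $f$ on $B$ that is less than $v_i-1$. Consecutive values differ by at most $1$, so $v_{i+1}\ge v_i-2$. Inductively, $v_0,\dots,v_{r-1}$ exist and

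$$v_i>\theta+\frac{c+2}4-2(r-1)\ge\theta+1.$$

These values are more than $1$ apart, so states attaining them lie in $r$ distinct hidden clusters. None of those clusters meets $\{f\le\theta\}$. The argument for the other part is symmetric.

Fix a hidden cluster $H$. A split of type 1 does not divide $H\cap B$. A split of type 2 divides it only if $\theta$ falls in a fixed interval of length at most $1$. This has probability at most $4/c$: the bound is trivial for $c\le4$, and $2/(c-2)\le4/c$ otherwise.

Put $\mu=(1+4/c)^{1/r}$ and $\Phi=\sum_{B\cap H\ne\emptyset}\mu^{\nu(B)}$. Splits of type 1 do not increase $\Phi$. A split of type 2 replaces the term $\mu^{\nu(B)}$ by terms whose expected sum is at most

$$(1+4/c)\,\mu^{\nu(B)-r}=\mu^{\nu(B)}.$$

There are fewer than $|\mathcal S|$ splits, so the final value of $\Phi$ has expectation at most $\mu^k\le e^{40k/c^2}$. It bounds the number of clusters that meet $H$. Sum over $H$. □

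*Proof of (ii).* The upper bound follows from (i) by conditioning on the tasks.

For the lower bound, use the dial tasks with $L=1$, $h=\lceil k/2\rceil$, and $J=\lfloor k/(c+3)\rfloor\ge1$. Since $J\lceil q/2\rceil\le k/2$, there are at most $k-h$ hidden clusters of the second kind. They contain $h(q^J-2^J)\ge k-h$ states, so we may subdivide them until there are exactly $k-h$.

Append one task $M[(q-1)\mathbf 1_H]$ for each hidden cluster $H$. Draw the $J+k$ tasks as in Lemma A.2, with one task per block. This distribution is $k$-compressible.

The appended tasks eventually separate all hidden clusters, so $|\phi_\infty|\ge\sum_\ell N_\ell+k-h$. Given an orderly sequence, (3) yields

$$\mathbb E|\phi_\infty|\ge hG+k-h\ge k\,\frac{G+1}2\ge k\sqrt G.$$

The probability of an orderly sequence tends to $1$ as $\sigma\to0$. Finally, $J\ge k/(2(c+3))$, so

$$\ln\sqrt G\ge\frac k{16(c+1)(c+3)}\ge\frac k{60c^2}.\qquad\square$$

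*Proof of (iii).* Here $q=3$. Let $n=\lfloor|\mathcal S|/4\rfloor$, and draw distinct states $x_1,y_1,\dots,x_n,y_n$ uniformly. Let $f_i$ equal $0$ at $x_i$, $2$ at $y_i$, and $1$ elsewhere. The set $\{y_1,\dots,y_n\}$ and its complement form a $1$-accurate abstraction for every $M[f_i]$.

Draw these tasks as in Lemma A.2, with one per block and $\sigma$ so small that the sequence is orderly with probability at least $1/2$. Condition on the seed and on an orderly sequence.

When task $i$ first appears, $(x_i,y_i)$ is, given the past, a uniform pair among at least $2n$ unused states. If there are currently at most $\sqrt n$ clusters, Cauchy–Schwarz shows that the pair shares a cluster with probability at least

$$\frac1{\sqrt n}-\frac1{2n}\ge\frac1{2\sqrt n}.$$

That cluster must then split. With $\pi=\Pr\{|\phi_\infty|\le\sqrt n\}$, we get

$$\mathbb E|\phi_\infty|\ge\max\Big\{(1-\pi)\sqrt n,\ \frac{\pi n}{2\sqrt n}\Big\}\ge\frac{\sqrt n}3.$$

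Removing the conditioning loses at most a factor of $2$. □

....

**Theorem 3.3** (Finite Lifetime Upper Bound).

*Proof.* If $c\ge2k-2$, use the scheme of Theorem 3.1. Otherwise put $m=(c-8)/6$. For $j\ge0$, epoch $j$ consists of the times $2^j,\dots,2^{j+1}-1$. We may extend the lifetime to the end of epoch $J=\lfloor\log_2T\rfloor$.

*The scheme.* It uses two operations.

- **Carving**, at the start of each epoch $j\ge1$. Let $\Delta$ be the maximum of $\Delta_M$ over the tasks of epoch $j-1$. Choose a maximal set of centers with pairwise distances greater than $1$. There are at most $k$. Give each center an independent radius $1+\min\{m,\xi\}$, where $\xi$ is exponential with rate $\beta=2\ln k/m$. Assign each state to the first closed ball that contains it, and refine the abstraction by this partition.
- **Trimming**, on each task $M_t$. In each cluster $B$, let $z$ be the first state in a fixed order. For each action $a$, draw an independent uniform $U\in[0,m]$, and cut $B$ at the values $f_{M_t,a}(z)\pm(2m+4+U+im)$ for $i=0,1,\dots$.

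Trimming leaves intervals of length at most $6m+8=c$, so the scheme has slack $c$. Carving is the ball-growing method of Bartal (1996). See Filtser (2020) for related bounds on the number of parts that meet a small set.

*Cost of carving.* Let $X$ be a nonempty set of $\Delta$-diameter at most $1$. Suppose part of $X$ is still unassigned, at distance $\alpha$ from the next center. That center's ball, of radius $\rho$, takes some of this part only if $\rho\ge\alpha$. It takes all of it if $\rho\ge\alpha+1$.

We always have $\Pr\{\rho\ge\alpha\}\le e^{\beta}e^{-\beta\alpha}$, and $\Pr\{\rho\ge\alpha+1\}=e^{-\beta\alpha}$ when $\alpha\le m$. Hence

$$\Pr\{\rho\ge\alpha\}\le e^\beta\big(\Pr\{\rho\ge\alpha+1\}+e^{-\beta m}\big).$$

Exactly one ball takes the last of $X$. Summing over the centers, the expected number of parts that meet $X$ is at most

$$\kappa=e^\beta(1+ke^{-\beta m})=k^{2/m}(1+1/k).$$

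*Cost of trimming.* Fix a hidden cluster $H$. Say that $M$ *separates* $H$ from a hidden cluster $H'$ if $\Delta_M(s,s')>2m+2$ for all $s\in H$ and $s'\in H'$. For a cluster $B$ that meets $H$, call a trimming step *risky* if $M_t$ separates $H$ from the hidden cluster of $z$.

If the step is not risky, all of $H$ is within $2m+4$ of $z$, so almost surely $H\cap B$ is not cut. In any step, for each action, the expected number of cut points in the range of values on $H$ is at most $1/m$. The actions are cut independently, so $H\cap B$ falls into at most $g=(1+1/m)^{|\mathcal A|}$ pieces in expectation.

*Risky steps are rare.* Consider the hidden clusters $H'$ that no task of epoch $j$ separates from $H$. These include $H$ itself. Let $P_j$ be the largest probability, among them, that a fresh task separates $H$ from $H'$. Put $P_{-1}=1$.

In epoch $j\ge1$, any two states of a cluster were within $2m+2$ on every task of epoch $j-1$, because of carving. So, given the past, a step in epoch $j$ is risky for a given cluster with probability at most $P_{j-1}$.

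The variables $P_j$ are independent, and a union bound gives $\Pr\{2^jP_j>x\}\le ke^{-x}$ for $j\ge0$. For $0\le\zeta\le1/2$, it follows that

$$\mathbb E\,e^{\zeta2^jP_j}\le\frac{k^\zeta}{1-\zeta}\le(4k)^\zeta.$$

Writing $\Lambda=\sum_{j=0}^J2^jP_{j-1}$, we obtain

$$\mathbb E\,e^{\zeta\Lambda}\le e^\zeta(4k)^{2\zeta J}\qquad(0\le\zeta\le1/4).\tag{4}$$

*Counting clusters.* For a cluster $B$ that meets $H$, let $R(B)$ be the number of risky steps among its ancestors. Let $N$ be the number of such clusters, and define

$$Y=\sum_{B\cap H\neq\emptyset}g^{-R(B)},\qquad Z=\sum_{B\cap H\neq\emptyset}g^{R(B)},\qquad\lambda=g^2-1.$$

Each carving multiplies both sums by at most $\kappa$ in expectation. Given all the tasks, trimming does not increase $Y$ in expectation. Given only the past, a trimming step in epoch $j$ multiplies $Z$ by at most $1+\lambda P_{j-1}\le e^{\lambda P_{j-1}}$ in expectation, and $P_{j-1}$ is determined by that past. At the end of epoch $J$, therefore,

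$$\mathbb E[Y\mid\text{tasks}]\le\kappa^J,\qquad\mathbb E[Ze^{-\lambda\Lambda}]\le\kappa^J.\tag{5}$$

For (i), the assumption $c\ge64|\mathcal A|$ gives $m\ge9|\mathcal A|$. Hence $\lambda\le e^{2/9}-1<1/4$ and $\lambda=O(|\mathcal A|/c)$. Note that $N\le\sqrt{YZ}$, and that $\Lambda$ depends only on the tasks. Cauchy–Schwarz with (4) and (5) gives

$$\mathbb EN\le\sqrt{\mathbb E[Ye^{\lambda\Lambda}]\ \mathbb E[Ze^{-\lambda\Lambda}]}\le\kappa^Je^{\lambda/2}(4k)^{\lambda J}.$$

Since $c<2k$, we have $\ln\kappa=O(\ln k/c)$. Summing over $H$ proves (i).

For (ii), apply Markov's inequality to the second bound in (5), and to (4) with $\zeta=1/4$. With probability at least $1-\delta/k$,

$$N\le Z\le\frac{2k}\delta\,\kappa^J\left(\frac{2k}\delta\,e^{1/4}(4k)^{J/2}\right)^{4\lambda}.$$

A union bound over $H$ finishes the proof. □

....

**Theorem 3.4** (Finite Lifetime Lower Bound).

*Proof.* Use the dial tasks, drawn as in Lemma A.2, with

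$$h=1,\qquad L=\left\lfloor\frac{\ln k}{3\ln q}\right\rfloor,\qquad J=\left\lfloor\frac{\ln T}{2\ln(1/\eta)}\right\rfloor.$$

We choose $\sigma$ below. Since $J\le\ln T\le\sqrt k$, there are at most $1+k^{5/6}\le k$ hidden clusters for large $k$.

Given an orderly sequence, the expected time until every task appears is at most $(\ln T)^3\sqrt T=o(T)$. So all tasks appear by time $T$ with conditional probability $1-o(1)$. Both events depend only on the index sequence, so (3) holds after conditioning on them.

For the first claim, take $\sigma=1/(16q)$. The sequence is orderly with probability at least $e^{-LJ/(8q)}$, and $G\ge e^{LJ/(4q)}$. Hence

$$\mathbb E|\phi_T|\ge(1-o(1))\,e^{LJ/(8q)}.$$

Here $L=\Theta(\ln k/\ln q)$ and $J=\Theta(\ln T/\ln q)$. Since $c$ is fixed and $T\ge k\to\infty$, dividing by $k$ does not change the order of the exponent.

For the second claim, take $\sigma=(\ln T)^{-3}$. Then $J=\Theta(\ln T/\ln\ln T)$, and the sequence is orderly with probability at least $e^{-2/\ln T}=1-o(1)$. By (3), with probability $1-o(1)$,

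$$|\phi_T|\ge\sqrt G=k^{\Omega(\log T/\log\log T)}.\qquad\square$$
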